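# On the Edge Contraction Heuristic for the MAX-CUT Problem on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The edge contraction heuristic of Kahruman, Kolotoglu, Butenko and Hicks builds a cut by repeatedly merging the endpoints of a lightest edge. This paper asks whether its performance on random complete graphs converges as the number $n$ of vertices grows, and shows that it does not. Let the weights be independent copies of a fixed positive random variable with a finite moment of some order above 1. Let ties be broken obliviously, for example lexicographically or at random. Then, up to an error vanishing in probability, the ratio of the heuristic's cut to the maximum cut is an explicit periodic function of $\log_2 n$, the same for every such distribution. The ratio tends to $1$ along $n=2^j$ and to $8/9$ along $n=3\cdot 2^j$. The result extends to the maximum $k$-cut problem for every fixed $k$. If the weights are zero with probability $q\in(0,1)$ and ties are broken lexicographically, it holds with $n/\log_{1/q}n$ in place of $n$. For weights of finite nonzero variance, the Sahni-Gonzalez algorithm is shown to find a larger cut with high probability.

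## 1 Introduction

Consider a complete graph on $V=\{1,\dots,n\}$ with edge weights $w_{ij}\ge 0$. For disjoint sets $A,B\subseteq V$ and for $U\subseteq V$, write

$$w(A,B)=\sum_{i\in A,\ j\in B}w_{ij},\qquad w(U)=\sum_{i,j\in U,\ i<j}w_{ij},\qquad W=w(V).$$

The MAX-CUT problem asks for the largest value $W^*$ of $w(S_1,S_2)$ over partitions $V=S_1\cup S_2$. It is NP-hard [11], and simple greedy constructions are widely used for it.

One such construction is the *edge contraction heuristic* of Kahruman et al. [10]. It contracts a lightest edge, adds up the weights of parallel edges, and repeats until two vertices are left. Its authors proved that the resulting cut value $W_C$ is at least $W/3$. Their experiments on random complete graphs show an irregularity that this bound does not explain. On 30 and on 63 vertices the heuristic comes within about 1% of the algorithm of Sahni and Gonzalez [13], while on 45 vertices it falls 8% short.

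This suggests a question: does the performance of the heuristic on random graphs have a limit at all? We show that it does not, and we determine how it oscillates. For real $N>0$, let $y\in[2,4)$ be the number for which $N/y$ is an integer power of two, and put

$$\Phi(N)=\begin{cases}2(y-1)/y^2, & 2\le y\le 3,\\[2pt] 4(y-2)/y^2, & 3\le y<4.\end{cases}\tag{1}$$

Suppose that the weights are independent, identically distributed and positive, with a finite moment of some order above 1. Suppose also that ties are broken obliviously, in the sense of Section 2. Our main result is that

$$W_C/W-\Phi(n)\to0\qquad\text{and}\qquad W_C/W^*-2\Phi(n)\to 0$$

in probability. To first order, the quality of the cut is therefore decided by the position of $n$ between consecutive powers of two. The distribution of the weights plays no role.

Section 2 reviews earlier work and fixes the model. Section 3 proves the main result, for $k$-cuts as well as cuts. Section 4 treats zero weights, including unweighted random graphs of constant density, and gives the comparison with the Sahni-Gonzalez algorithm. Section 5 compares formula (1) with the data published in [10], and Section 6 lists some open cases.

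## 2 Construction algorithms and their performance on random graphs

The Sahni-Gonzalez algorithm [13] puts vertices 1 and 2 on opposite sides. It then places $3,\dots,n$ in turn, each on the side to which it has less weight. Its cut value satisfies $W_{SG}\ge W/2$. Coppersmith et al. [3] analyzed this kind of greedy rule on sparse random graphs.

Edge contraction was introduced in [10] as a worst-out alternative, together with its extension to $k$-cuts. Hassin and Leshenko [7] developed a differencing version, which contracts a heaviest edge. Wu et al. [15] combined the two into a signed version with guarantee $1/2$, and Wang et al. [14] placed these methods in a common framework and ran experiments on random graphs. For the original heuristic, [14, 15] quote the bound $1/3$. Bian et al. [1] studied its robustness to random noise experimentally. We know of no earlier asymptotic analysis of its cut on random instances.

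When all weights are equal, the heuristic always merges the two smallest groups of vertices, so it is Huffman's algorithm [9]. The final split in that case is classical. It is the balanced power-of-two rule of queue-mergesort, whose periodic effects were studied by Golin and Sedgewick [4] and by Chen et al. [2]. Related oscillations occur in coagulation equations in which only equal masses merge [12].

The new point here is that this pattern survives noise of any fixed strength. Concentration alone does not give this. During the first rounds the fluctuations of the weights are not small compared with their means, and a positive fraction of unequal merges in one of these rounds could change the outcome. We control those rounds with a correlation inequality and a quantile argument.

We use the following model. The weights are independent copies of a fixed random variable $X\ge0$ that is not almost surely zero. After scaling,

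$$\mathbb E X=1,\qquad M=\mathbb E X^{1+\eta}<\infty\quad\text{for some }\eta\in(0,1].$$

We write $q=\mathbb P(X=0)$, and $Y_m$ denotes a sum of $m$ independent copies of $X$. The set of original vertices represented by a vertex of the contracted graph is a *cluster*.

A tie-breaking rule is *oblivious* if it takes the first lightest pair in an ordering of the current pairs of clusters, and this ordering depends only on the sequence of earlier merges and on randomness independent of the weights. Choosing uniformly among the lightest pairs is oblivious. So is the *lexicographic rule*, which labels each cluster by its least vertex and orders the pairs of labels $i<j$ lexicographically.

**The moment condition and an oblivious rule are assumed throughout.** "With high probability" (whp) means with probability tending to 1 as $n\to\infty$. Constants may depend on the law of $X$ and on $k$. Logarithms without a base are natural.

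## 3 The edge contraction heuristic

Algorithm 1 states the heuristic for a fixed number $k\ge2$ of parts. MAX-CUT is the case $k=2$.

---

**Algorithm 1:** Edge contraction [10]

> **Input:** Weights $w_{ij}$ and an integer $k\ge 2$
>
> **Output:** A partition of $V$ into $k$ clusters
>
> Start with the clusters $\{1\},\dots,\{n\}$
>
> **while** there are more than $k$ clusters **do**
>
> &emsp;Choose distinct clusters $A,B$ minimizing $w(A,B)$ and replace them by $A\cup B$
>
> **end**

---

For the analysis, let the process continue until one cluster remains. The contraction made when $r$ clusters are present has weight $t_r$ and merges clusters of sizes $a_r\le b_r$. The cluster of size $a_r$ is its *smaller side*, with either one chosen if the sizes are equal. Its *imbalance* is

$$d_r=\min\{a_r,\ b_r-a_r\}.$$

We use three elementary facts.

- **(F1)** The contracted weights do not decrease during the run.
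- **(F2)** As in [10, Lemma 1], a minimum is at most an average, so $t_r\le W/\binom r2$. Hence, when $K$ clusters remain, the total weight inside clusters is $\sum_{r>K}t_r\le 2W/K$.
- **(F3)** If the smaller sides of two contractions intersect, then the later one is at least twice as large as the earlier one. Indeed, it contains both clusters of the earlier contraction.

The plan is to show that the total imbalance is $o(n)$ until few clusters remain, and then to compare the last steps with Huffman's algorithm. Positivity of the weights enters only through Lemma 4.

The first lemma handles the dependence of the clusters on the weights. It uses Harris's inequality [6]: for independent real random variables, an increasing event $E$ and a decreasing event $F$ satisfy $\mathbb P(E\cap F)\le\mathbb P(E)\mathbb P(F)$.

**Lemma 1.** *Let $f$ be a real function with $\mathbb P(Y_m\le f(m))\le p$ for all $m\ge1$. Then the expected number of contractions with $t_r\le f(a_rb_r)$ is at most $n^2p$.*

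*Proof.* Condition on the randomness of the tie-breaking rule. Call a pair of clusters *light* if $w(A,B)\le f(|A||B|)$.

Fix a sequence $\sigma$ of $i\ge0$ merges, and let $E_\sigma$ be the event that the run begins with $\sigma$. Condition on the weights of all edges inside the clusters produced by $\sigma$. This fixes the weights of the $i$ merged pairs. The event $E_\sigma$ says that, at each step, every competing pair weighs at least as much as the merged pair, and strictly more if it comes earlier in the ordering. So $E_\sigma$ is increasing in the remaining weights.

For two clusters $A,B$ present after $\sigma$, lightness is a decreasing event that depends only on these remaining weights. Harris's inequality gives

$$\mathbb P\big(E_\sigma\text{ and }\{A,B\}\text{ is light}\big)\le p\,\mathbb P(E_\sigma).$$

There are $\binom n2$ initial pairs, and the $i$th merge creates $n-i-1$ new pairs. This makes fewer than $n^2$ pairs in all. Sum the inequality over $i$, over $\sigma$, and over the pairs that first appear after $\sigma$. The expected number of light pairs that ever appear is at most $n^2p$. □

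Put $c=\eta/6$ and $\kappa=\eta/(1+\eta)$.

**Lemma 2.** *Whp every $U\subseteq V$ and every contraction satisfy*

$$\big|w(U)-|U|^2/2\big|\le n^{2-c},\tag{2}$$

$$t_r\ge a_rb_r\left(1-(M+3)\Big(\frac{\log n}{a_rb_r}\Big)^{\kappa}\right).\tag{3}$$

*Proof.* Replace each weight by its minimum with $n^{1/4}$. The expected loss per edge is at most $Mn^{-\eta/4}$, so whp the total loss is at most $n^{2-\eta/5}$. By Hoeffding's inequality [8], the truncated weight of a fixed set $U$ differs from its mean by more than $n^{9/5}$ with probability at most $2\exp(-4n^{11/10})$. That mean is within $Mn^{2-\eta/4}+n$ of $|U|^2/2$. A union bound over the $2^n$ sets proves (2).

For $z\ge0$ we have $e^{-z}\le1-z+z^{1+\eta}$. Thus $\mathbb Ee^{-\lambda X}\le\exp(-\lambda+M\lambda^{1+\eta})$ for $\lambda>0$, and

$$\mathbb P(Y_m\le m-u)\le\exp(-\lambda u+Mm\lambda^{1+\eta}).$$

With $\lambda=(\log n/m)^{1/(1+\eta)}$ and $u=(M+3)m(\log n/m)^\kappa$, the right side is $n^{-3}$. By Lemma 1, the expected number of contractions violating (3) is at most $1/n$. □

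For large $n$, inequality (2) and (F2) imply

$$W\le n^2,\qquad t_r\le 4n^2/r^2,\qquad \big|w(A,B)-|A||B|\big|\le3n^{2-c}\tag{4}$$

for all disjoint $A,B$. Also by (2), a partition into parts of sizes $x_1n,\dots,x_kn$ cuts edges of total weight

$$\Big(1-\sum_i x_i^2+o(1)\Big)W,\tag{5}$$

uniformly over all partitions. In particular, the maximum $k$-cut has weight $(1-1/k+o(1))W$.

From now on let $K=\lceil n^{c/10}\rceil$. The next lemma deals with contractions of large clusters.

**Lemma 3.** *If $s=s(n)$ satisfies $s^2/\log n\to\infty$, then whp*

$$\sum_{r>K,\ a_r\ge s}d_r=o(n).$$

*Proof.* Assume (2) and (3), and put $\varepsilon=K^{-1/3}$. Call a contraction with $r>K$ *late* if $t_r>(1+\varepsilon)^3a_r^2$.

Group the late contractions by the number $v=(1+\varepsilon)^i$, with integer $i\ge0$, for which $v/(1+\varepsilon)<a_r\le v$. There are $O(\varepsilon^{-1}\log n)$ groups. A contraction in group $v$ has $t_r>(1+\varepsilon)v^2$, so $v\le2n/K$ by (4).

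Consider the moment just before the first contraction of a nonempty group $v$. Let $U$ be the union of the clusters of size at most $v$, and let $u=|U|$. Any two of these clusters satisfy $w(A,B)>(1+\varepsilon)v^2\ge(1+\varepsilon)|A||B|$. Summing over the pairs gives

$$(1+\varepsilon)\frac{u^2-vu}{2}\le w(U)\le\frac{u^2}2+n^{2-c}.$$

Hence $\varepsilon u^2\le2vu+2n^{2-c}$, and for large $n$

$$u\le\max\{4v/\varepsilon,\ 2n^{1-c/2}\varepsilon^{-1/2}\}\le \frac{8n}{K\varepsilon}.$$

The smaller sides of the contractions in the group lie in $U$, and they are disjoint by (F3). Since $d_r\le a_r$, all late contractions together have imbalance

$$O\Big(\frac{n\log n}{K\varepsilon^2}\Big)=O(nK^{-1/3}\log n)=o(n).$$

Now take a contraction with $r>K$ and $a_r\ge s$ that is not late. Put $\delta(a)=(M+3)(\log n/a^2)^\kappa$, so that $\delta(s)\to0$. By (3),

$$a_rb_r\big(1-\delta(a_r)\big)\le t_r\le(1+\varepsilon)^3a_r^2.$$

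Therefore $b_r-a_r=O\big(a_r(\varepsilon+\delta(a_r))\big)$. By (F3), the sizes $a_r$ lying in an interval $[2^js,2^{j+1}s)$ add up to at most $n$. These contractions thus have total imbalance

$$O\Big(n\sum_{0\le j\le\log_2n}\big(\varepsilon+\delta(2^js)\big)\Big)=O\big(n\varepsilon\log n+n\delta(s)\big)=o(n).\qquad\square$$

For very small clusters, (3) says nothing. There we use a different observation: doubling the number of positive summands at least squares the probability that their sum is small.

**Lemma 4.** *Let $q=0$ and $s=n^{1/10}$. Then whp*

$$\sum_{a_r<s}d_r=O(n^{29/30}\log n).$$

*Proof.* Call a contraction a *fault* if $a_r$ is a power of two smaller than $s$ and $b_r\ge2a_r$. Here $1$ counts as a power of two. We first bound the number $D$ of faults.

Put $p=n^{-2/3}$. Fix a power of two $h<s$, and choose a quantile $\tau$ with

$$\mathbb P(Y_{h^2}<\tau)\le p\le\mathbb P(Y_{h^2}\le\tau).$$

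For $m\ge2h^2$, the sum $Y_m$ contains two independent copies of $Y_{h^2}$. Both are positive, so $Y_m\le\tau$ forces both to be strictly less than $\tau$. Hence $\mathbb P(Y_m\le\tau)\le p^2$. Apply Lemma 1 with $f(m)=\tau$ for $m\ge2h^2$ and $f(m)=-1$ otherwise. The expected number of faults with $a_r=h$ and $t_r\le\tau$ is at most $n^2p^2=n^{2/3}$.

To count the faults with $t_r>\tau$, let $L=\lceil4hp^{-1}\log n\rceil+1$. There are at most $n^{hL}$ families of $L$ disjoint nonempty sets of size at most $h$. In a fixed family the weights between the sets are independent, and each is at most $\tau$ with probability at least $p$. So the probability that some family has all these weights above $\tau$ is at most

$$n^{hL}\exp\big(-pL(L-1)/2\big)\le n^{-hL}\le1/n.$$

Outside this event, fewer than $L$ clusters have size at most $h$ when the minimum weight first exceeds $\tau$. The smaller sides of the subsequent contractions with $a_r=h$ are unions of these clusters, and they are disjoint by (F3). There are therefore fewer than $L$ such contractions.

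Summing over the $O(\log n)$ values of $h$ and using Markov's inequality, we get $D=O(sn^{2/3}\log n)$ whp.

Call a cluster *irregular* if its size is less than $2s$ and is not a power of two. Every irregular cluster contains a minimal irregular cluster. The latter was formed from two clusters whose sizes are different powers of two, so it was formed by a fault. The clusters containing a given cluster form a chain. Hence at most $2sD$ irregular clusters occur in the whole run.

Finally, consider a contraction with $a_r<s$ and $d_r>0$ that is not a fault. Either $a_r$ is not a power of two, or it is one and $a_r<b_r<2a_r$. In both cases the contraction uses up an irregular cluster. The sum in the lemma is therefore at most $s(1+2s)D=O(s^3n^{2/3}\log n)$. □

We turn to the last $K$ steps. Regard lists of nonnegative numbers as unordered. For two lists of equal length, let $\operatorname{dist}$ be their least $\ell_1$ distance over all matchings of the entries. The minimum is attained by sorting both lists. A *Huffman step* $H$ replaces the two smallest entries by their sum, and $H_k$ repeats this until $k$ entries remain.

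For $N>0$, let $y\in[k,2k)$ be the number for which $N/y$ is an integer power of two. Write $y=k+i+\theta$ with $i$ an integer and $0\le\theta<1$. Define

$$\pi_k(N)=\frac1y\big(\underbrace{1,\dots,1}_{k-i-1},\ 1+\theta,\ \underbrace{2,\dots,2}_{i}\big),\qquad 
\Phi_k(N)=1-\frac{k-1+3i+(1+\theta)^2}{y^2}.$$

The entries of $\pi_k(N)$ add up to 1, and their squares add up to $1-\Phi_k(N)$. In particular, $\Phi_2=\Phi$. The map $\pi_k$ is continuous and satisfies $\pi_k(2N)=\pi_k(N)$, so it is uniformly continuous in $\log N$.

**Lemma 5.** *A Huffman step does not increase the distance between two lists. Moreover, let $x$ be a list with sum 1 whose entries are positive and less than $1/k$.*

*(i) The largest entry of $H_k(x)$ is at most twice the smallest.*

*(ii) If all entries of $x$ lie in $\Lambda=\{2^j/N:j\in\mathbb Z\}$, then $H_k(x)=\pi_k(N)$.*

*Proof.* For the first statement, sort both lists, match the two new sums with each other, and keep the other matches.

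When an entry $z$ is created, each of its two summands is at most every other entry. The other entries can only grow by merging. So, while $z$ is present, it is at most twice any other entry. The largest entry of $H_k(x)$ is at least $1/k$ and must have been created by a step. This proves (i).

For (ii), we claim that at most one entry lies outside $\Lambda$ at any time. The number of such entries can increase only when two entries $\alpha<\beta$ of $\Lambda$ are merged, and then $\beta\ge2\alpha$. Suppose that an entry $z\notin\Lambda$ is present at that moment. It was created by a step, so $2\alpha\le\beta\le z\le2\alpha$. Thus $z=2\alpha\in\Lambda$, a contradiction.

By the claim and (i), all entries of $H_k(x)$ lie in $[\rho,2\rho]$ for some $\rho\in\Lambda$, and at most one lies strictly inside. Their sum is 1, so $1/\rho\in[k,2k]$. These conditions determine the list, and it is $\pi_k(N)$. □

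Let $x^{(r)}$ be the list of cluster sizes, divided by $n$, when $r$ clusters remain. For $\ell>0$, let $g_\ell(z)$ be the distance from $z$ to the set $\{2^j\ell:j\in\mathbb Z\}$. Define the potential

$$\Psi_\ell=\sum_A g_\ell(|A|),$$

where the sum is over the current clusters.

The function $g=g_\ell$ is 1-Lipschitz and satisfies $0\le g(z)\le z$ and $g(2z)=2g(z)$. For $a\le b$, the value $g(a+b)$ is therefore at most each of

$$g(b)+a,\qquad 2g(a)+b-a,\qquad 2g(b)+b-a.$$

Using the first bound and the average of the other two, we obtain:

- **(F4)** A contraction increases $\Psi_\ell$ by at most its imbalance.

**Lemma 6.** *(i) Whp the largest entry of $x^{(K)}$ is $o(1)$, and $\operatorname{dist}\big(x^{(k)},H_k(x^{(K)})\big)=o(1)$.*

*(ii) Let $\ell=\ell(n)>0$, and suppose that whp $\Psi_\ell=o(n)$ when $K$ clusters remain. Then whp $\operatorname{dist}\big(x^{(k)},\pi_k(n/\ell)\big)=o(1)$.*

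*Proof.* Assume (2). By (F2), each of the $K$ clusters satisfies $|A|^2/2\le n^{2-c}+2W/K=o(n^2)$. This gives the first claim of (i).

Put $\gamma=6n^{-c}$, and consider a step with $k<r\le K$ that merges the entries $\alpha\le\beta$ of $x^{(r)}$. We construct a nearby list $x'$.

If $\alpha\le\sqrt\gamma$, replace $\alpha,\beta$ by $0,\alpha+\beta$. Then $\operatorname{dist}(x',x^{(r)})\le2\sqrt\gamma$ and $H(x')=x^{(r-1)}$.

If $\alpha>\sqrt\gamma$, then (4) and the choice of a lightest pair give $\alpha\beta\le\alpha z+\gamma$ for every other entry $z$. Hence $z\ge\beta-\sqrt\gamma$. Form $x'$ by raising to $\beta$ each of these other entries that is below $\beta$. Then $\alpha$ and $\beta$ are two smallest entries of $x'$, and both $\operatorname{dist}(x',x^{(r)})$ and $\operatorname{dist}(H(x'),x^{(r-1)})$ are at most $K\sqrt\gamma$.

In either case, Lemma 5 gives $\operatorname{dist}(x^{(r-1)},H(x^{(r)}))\le2K\sqrt\gamma$. Later Huffman steps do not amplify these errors, so their total effect is at most $2K^2\sqrt\gamma=o(1)$. This proves (i).

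For (ii), round each of the $K$ cluster sizes to a nearest number $2^j\ell$. The rounded sizes have sum $n'=n+o(n)$. Dividing them by $n'$ gives a list $\tilde x$ with sum 1 and

$$\operatorname{dist}(\tilde x,x^{(K)})\le2\Psi_\ell/n=o(1).$$

For large $n$ its entries are below $1/k$, so $H_k(\tilde x)=\pi_k(n'/\ell)$ by Lemma 5(ii). Now apply part (i), the first statement of Lemma 5, and the uniform continuity of $\pi_k$ in $\log N$. □

**Theorem 1.** *Let $X>0$ almost surely, with a finite moment of some order above 1. Fix $k\ge2$ and an oblivious tie-breaking rule. Denote by $W_{C,k}$ the weight of the $k$-cut found by Algorithm 1, and by $W_k^*$ the optimal weight. Then, in probability,*

$$\operatorname{dist}\big(x^{(k)},\pi_k(n)\big)\to0,\qquad \frac{W_{C,k}}W-\Phi_k(n)\to0,\qquad \frac{W_{C,k}}{W^*_k}-\frac k{k-1}\Phi_k(n)\to0.$$

*In particular, $W_C/W^*$ tends to $1$ along $n=2^j$ and to $8/9$ along $n=3\cdot2^j$. Its subsequential limits in probability are exactly the numbers in $[8/9,1]$.*

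*Proof.* Initially $\Psi_1=0$. Lemmas 3 and 4, with $s=n^{1/10}$, give $\sum_{r>K}d_r=o(n)$ whp. By (F4), $\Psi_1=o(n)$ when $K$ clusters remain. Lemma 6(ii) gives the first limit, and (5) gives the other two.

The function $\Phi$ is continuous with range $[4/9,1/2]$, and $\Phi(2)=1/2$, $\Phi(3)=4/9$. The fractional parts of $\log_2n$ are dense in $[0,1]$. The last statements follow. □

## 4 Zero weights and the Sahni-Gonzalez algorithm

If $q>0$, the run begins with many ties at weight zero, and the proof of Lemma 4 no longer applies. Under the lexicographic rule the oscillation persists, but its phase changes. The next theorem includes the unweighted random graph $G(n,1-q)$.

**Theorem 2.** *Let $0<q<1$, let $X$ have a finite moment of some order above 1, and break ties lexicographically. Then the three limits displayed in Theorem 1 hold with $\pi_k(N)$ and $\Phi_k(N)$ in place of $\pi_k(n)$ and $\Phi_k(n)$, where*

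$$N=\frac{n}{\log_{1/q}n}.$$

*Proof.* While pairs of weight zero exist, the lexicographic rule builds one cluster at a time. It scans the unused vertices in increasing order and accepts each vertex that has zero weight to those already accepted. A finished cluster has positive weight to every unused vertex, so it takes part in no further contraction of weight zero.

The clusters at the end of this phase are thus the classes of the greedy coloring of the graph of positive edges. The estimates we need are of the kind proved by Grimmett and McDiarmid [5], and we include the argument.

Put $\ell=\log_{1/q}n$ and $\zeta=(\log n)^{-1/2}$. Note that $n^\zeta$ grows faster than every power of $\log n$. Building a class exposes only edges with an endpoint in that class. So, given the past, a scanned vertex is accepted with probability $q^i$ when the class has $i$ members. The final size of a class therefore exceeds $i$ with conditional probability at most $nq^i$.

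There are at most $n$ classes. Hence whp none is larger than $3\ell+1$. The expected number of vertices in classes of size in $\big((1+\zeta)\ell+1,\ 3\ell+1\big]$ is at most $(3\ell+1)n^{1-\zeta}=o(n/\log n)$.

Suppose next that a class is started with at least $n/\log n$ unused vertices. While it has at most $(1-\zeta)\ell$ members, each scanned vertex is accepted with probability at least $n^{\zeta-1}$. The probability that it ends this small is at most the probability that a binomial variable of mean at least $n^\zeta/\log n$ is at most $\ell$. By Chernoff's bound, this is $o(1/n)$.

Consequently, whp all but $2n/\log n$ *exceptional* vertices lie in classes whose size is within $\zeta\ell+1$ of $\ell$. At the end of the zero-weight phase we then have $\Psi_\ell=o(n)$, and there are at least $n/(3\ell+1)>K$ clusters.

In a later contraction with $a_r<\ell/2$, the smaller side consists of exceptional vertices. By (F3), each vertex lies in $O(\log\ell)$ such sides. These contractions have total imbalance $O(n\log\ell/\log n)=o(n)$. Lemma 3 with $s=\ell/2$ covers the other contractions with $r>K$. By (F4), $\Psi_\ell=o(n)$ when $K$ clusters remain. Lemma 6(ii) and (5) complete the proof. □

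For other rules we do not identify the value at each $n$ when $q>0$. It always stays in the same interval.

**Theorem 3.** *Let $0\le q<1$, let $X$ have a finite moment of some order above 1, and use any oblivious rule. Then whp*

$$W_C\ge\big(8/9-o(1)\big)W^*.$$

*Proof.* By Lemma 6(i), whp Lemma 5(i) applies to $x^{(K)}$ with $k=3$. Let $\alpha\le\beta\le z$ be the entries of $H_3(x^{(K)})$. Then $z\le2\alpha\le\alpha+\beta$, so $1/3\le z\le1/2$. Also $H_2(x^{(K)})=(z,1-z)$. By Lemma 6(i) and (5),

$$W_C/W^*=4z(1-z)+o(1)\ge8/9-o(1).\qquad\square$$

At powers of two, Theorem 1 does not separate edge contraction from the Sahni-Gonzalez algorithm, since both are asymptotically optimal there. The next order of magnitude separates them for all large $n$. The lower bound below is the usual square-root gain of a greedy choice (compare [3]). The upper bound is the new part.

**Theorem 4.** *Let $X\ge0$ have finite nonzero variance, and use any oblivious rule. There are constants $C_1,C_2>0$ such that whp*

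$$W_C\le\frac W2+C_1n\log^{3/2}n\qquad\text{and}\qquad W_{SG}\ge\frac W2+C_2n^{3/2}.$$

*In particular, $\mathbb P(W_{SG}>W_C)\to1$.*

*Proof.* Take $\eta=1$, and put $m_r=a_rb_r$ and $B=(M+3)\sqrt{\log n}$. Inequality (3) reads $m_r-t_r\le B\sqrt{m_r}$. With (4), this gives

$$\sqrt{m_r}\le B+\sqrt{t_r}\le B+2n/r.$$

Therefore

$$\sum_{r=3}^n(m_r-t_r)\le B\sum_{r=3}^n(B+2n/r)=O(n\log^{3/2}n).$$

The sum $\sum_{r\ge3}m_r$ counts the pairs of vertices on the same side of the final cut, so it is at least $n^2/4-n/2$. By Chebyshev's inequality, $W=n^2/2+O(n\log n)$ whp. Since $W_C=W-\sum_{r\ge3}t_r$, the first bound follows.

For the second, let $\xi_i=\pm1$ record the side on which the Sahni-Gonzalez algorithm puts vertex $i$. Its rule gives the identity (see also [14])

$$W_{SG}=\frac W2+\frac12\sum_{j=2}^n|Z_j|,\qquad Z_j=\sum_{i<j}\xi_iw_{ij}.$$

Condition on the weights among the first $j-1$ vertices. This fixes the signs in $Z_j$, and some $m\ge(j-1)/2$ of them agree. Condition also on the terms with the other sign. By the central limit theorem, there is a constant $c_1>0$ such that

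$$\sup_u\mathbb P\big(|Y_m-u|<c_1\sqrt j\big)\le1/2$$

for all large $j$ and all $m\ge(j-1)/2$. So $|Z_j|\ge c_1\sqrt j$ with probability at least $1/2$, given the past. The number of indices $j>n/2$ for which this happens stochastically dominates a binomial variable with parameters $\lfloor n/2\rfloor$ and $1/2$. Whp it is at least $n/5$, which proves the second bound. □

## 5 Numerical results

We ran no new experiments, but the 19 random complete graphs in [10, Table 1] allow a comparison with the theory. Since $W/2\le W_{SG}\le W^*$, Theorem 1 and (5) give $W_C/W_{SG}=2\Phi(n)+o(1)$ for positive weights. Table 1 lists this prediction and the ratios computed from the published values.

**Table 1** Predicted and observed values of $W_C/W_{SG}$. Two entries in a row correspond to two instances.

| $n$ | Maximum weight | $2\Phi(n)$ | Observed |
|---|---|---|---|
| 15 | 30 | 0.996 | 1.000 |
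| 20 | 30 | 0.960 | 0.967 |
| 25 | 30, 40 | 0.922 | 0.898, 0.937 |
| 30 | 40 | 0.996 | 0.990 |
| 35 | 40 | 0.993 | 0.983 |
| 45 | 50 | 0.917 | 0.921 |
| 55 | 40, 50 | 0.973 | 0.971, 0.984 |
| 63 | 75 | 1.000 | 0.989 |
| 75 | 130 | 0.978 | 0.958 |
| 80 | 10 | 0.960 | 0.927 |
| 82 | 130, 20 | 0.952 | 0.938, 0.939 |
| 100 | 50 | 0.922 | 0.939 |
| 150 | 3, 4 | 0.978 | 0.932, 0.939 |
| 250 | 100 | 0.999 | 0.980 |
| 500 | 101 | 0.999 | 0.988 |

The formula reproduces the dips at $n=25$, $45$ and $100$, which are close to $24$, $48$ and $96$. It also reproduces the recoveries near powers of two. On 16 of the 19 instances its error is below $0.025$.

The three exceptions are the instances with the smallest maximum weights, namely 10, 3 and 4. Their average edge weights are 4.98, 1.51 and 1.97. This is consistent with integer weights drawn uniformly from a range starting at zero, in which case these instances have the largest $q$ and are furthest from the hypothesis of Theorem 1. The comparison is only an illustration, since the graphs are small and [10] specifies neither the distribution nor the tie-breaking rule.

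## 6 Conclusion

For independent, identically distributed positive weights with a finite moment above the first, and with oblivious tie-breaking, edge contraction asymptotically produces the same part sizes as Huffman's algorithm on $n$ equal weights. Its MAX-CUT performance therefore oscillates between $8/9$ and $1$ according to formula (1). Zero weights with lexicographic ties shift the phase of the oscillation. When the variance is finite and nonzero, the Sahni-Gonzalez algorithm wins with high probability, as the experiments in [10] suggested.

Three cases remain open. We do not know whether a finite mean suffices in Theorem 1. For $q>0$ and uniformly random ties, Theorem 3 bounds the ratio but does not determine it. Finally, our results keep the distribution fixed, so they do not cover sparse random graphs.

## References and Notes

1. Y. Bian, A. Gronskiy, and J. M. Buhmann. Greedy MAXCUT algorithms and their information content. arXiv:1609.00810, 2016.
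2. W.-M. Chen, H.-K. Hwang, and G.-H. Chen. The cost distribution of queue-mergesort, optimal mergesorts, and power-of-2 rules. *Journal of Algorithms*, 30:423–448, 1999.
3. D. Coppersmith, D. Gamarnik, M. Hajiaghayi, and G. B. Sorkin. Random MAX SAT, random MAX CUT, and their phase transitions. *Random Structures and Algorithms*, 24:502–545, 2004.
4. M. J. Golin and R. Sedgewick. Queue-mergesort. *Information Processing Letters*, 48:253–259, 1993.
5. G. R. Grimmett and C. J. H. McDiarmid. On colouring random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 77:313–324, 1975.
6. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.
7. R. Hassin and N. Leshenko. Greedy differencing edge-contraction heuristic for the Max-Cut problem. *Operations Research Letters*, 49:320–325, 2021.
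8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
9. D. A. Huffman. A method for the construction of minimum-redundancy codes. *Proceedings of the IRE*, 40:1098–1101, 1952.
10. S. Kahruman, E. Kolotoglu, S. Butenko, and I. V. Hicks. On greedy construction heuristics for the MAX-CUT problem. *International Journal of Computational Science and Engineering*, 3(3):211–218, 2007.
11. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.
12. P. Laurençot, B. Niethammer, and J. J. L. Velázquez. Oscillatory dynamics in Smoluchowski's coagulation equation with diagonal kernel. *Kinetic and Related Models*, 11:933–952, 2018.
13. S. Sahni and T. Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23(3):555–565, 1976.
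14. J. Wang, C. Wu, and F. Zuo. More on greedy construction heuristics for the MAX-CUT problem. arXiv:2312.10895, 2023.
15. C. Wu, J. Wang, and F. Zuo. Stabilizer approximation III: Maximum cut. arXiv:2303.17215, 2023.
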